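\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[onehalfspacing]{setspace}

\newcommand{\df}[1]{\textit{#1}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Li}{\mathrm{Li}}
\newcommand{\Ls}{\mathrm{Ls}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Recovering utility from bets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the utility recovery theorem of Chambers,
Echenique and Lambert: when standard preferences over Anscombe-Aumann
acts converge, so do their utility functions, Bernoulli indices, and
aggregators. The proof compares each act with a bet on the best and
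worst prizes. One compactness argument gives convergence of the utility
functions. The index and the aggregator are restrictions of the utility
function to fixed sets of acts, so they require no further argument.
The same comparison identifies the exact condition for recovery, and
yields an error bound.
\end{abstract}

\maketitle

\section{Introduction}

An analyst who estimates a preference usually wants to report the
components of a utility function: an index that measures attitudes
towards risk, say, and a rule for aggregating across states. She needs
to know that a good estimate of the preference makes for good estimates
of these components. The main result of \citet[Theorem~2]{CEL2023},
henceforth CEL, provides this assurance for choice under uncertainty. It
covers subjective expected utility, as well as the max-min
\citep{GS1989}, Choquet \citep{S1989}, and variational \citep{MMR2006}
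models.

We give a simpler proof of their result (Theorem~\ref{thm:main} below),
under the same hypotheses. The idea is to measure the value of an act in
units of probability. Consider the bet that pays the best prize with
probability $t$, and the worst prize otherwise. Every utility function in
the theorem assigns the value $t$ to this bet. So an act has utility $t$
exactly when it is indifferent to the bet. Indifference survives passage
to the limit, and therefore so does utility.

The proof in CEL consists of three limiting arguments. The first treats
the Bernoulli index. The second treats the utility of acts, by
constructing monetary certainty equivalents and appealing to the first.
The third treats the aggregator, by choosing preimages under each index,
extracting three subsequences, and appealing to the first again. We need
one limiting argument, for the utility of acts. The other two conclusions
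follow by evaluating that utility at sure prizes and at state-contingent
bets. No certainty equivalent is constructed and no index is inverted.
This also avoids a step in the original proof that fails when the index
is not strictly increasing (Example~\ref{ex:ce}).

We then record two by-products, neither of which is used in the proof of
the theorem. One half of the definition of convergence of preferences is
necessary and sufficient for recovery (Proposition~\ref{prop:iff}), and
the error in utility is bounded in terms of the error in the preference
(Proposition~\ref{prop:bound}). The separate results in CEL on noisy
choice and on recovering preferences from experiments are not our
subject.

\medskip
\paragraph{Related literature.}
Measuring utility by a bet on two reference prizes goes back to
\citet{vNM1947}, and identifying an aggregator from the acts that deliver
given utility profiles is routine in the Anscombe-Aumann model
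\citep{AA1963,S1989,GS1989}. In consumer theory, the analogous device is
to calibrate bundles against the diagonal, as in \citet{Wold1943}. The
dependence of such calibrated utilities on the underlying preference is
studied by \citet{Kannai1970} and \citet{MasColell1974}.
\citet{MasColell1977} shows in much greater generality that some
jointly continuous utility exists, without tying it to a given model.

\citet[Theorem~4 and Proposition~5]{CEL2018} show, for strictly monotone
preferences, that utilities can be selected so as to converge along with
the preferences. They credit Mas-Colell for their argument on the
continuity of certainty equivalents, and \citet{BS1994} for continuity in
the opposite direction, from utilities to preferences. Conditions under
which estimated preferences converge are given in \citet{CEL2021}.

The closest work is CEL itself, and two of our ingredients are taken from
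it. CEL use bets on the extreme prizes to prove convergence of the index.
They also pass an indifference to the limit along a subsequence, both
there and in their Proposition~1 on certainty equivalents. Our
contribution is to apply this argument to all acts at once, and to
observe that it then proves the entire theorem.

\section{The Question}\label{sec:question}

Suppose that estimates $\succeq^k$ converge to a preference $\succeq$. To
show that the associated utilities converge, we want a family of
reference alternatives against which every act can be measured. Which
family should it be?

Sure amounts of money are the obvious candidate, but they have two
drawbacks. The utility of a sure amount varies with $k$, so its
convergence has to be established beforehand. And money need not
distinguish between utility levels in a continuous way.

\begin{example}\label{ex:ce}
Let there be one state, with prizes in $[0,1]$. Let $\succeq^k$ and
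$\succeq$ all be the expected utility preference whose index is the
piecewise linear function through $(0,0)$, $(\frac13,\frac12)$,
$(\frac23,\frac12)$ and $(1,1)$. Let $f^k$ pay $1$ with probability
$\frac12+\frac{(-1)^k}{2k}$, and $0$ otherwise. The lotteries $f^k$
converge, and each has a unique certainty equivalent. But the certainty
equivalents tend to $\frac13$ along odd $k$ and to $\frac23$ along even
$k$.
\end{example}

The theorem allows such an index, while the second step of the proof in
CEL asserts that certainty equivalents converge. That step can be
repaired, by showing that all their cluster points have the same utility.
With bets as the reference family, neither drawback arises: the utility
of a bet is its winning probability, for every $k$.

\section{The Model}\label{sec:model}

The definitions in Sections~\ref{sec:defs}--\ref{sec:AA} are those of CEL.

\subsection{Definitions and notation}\label{sec:defs}
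Fix a nonempty finite set $S$ of states and an interval $[a,b]$ of
monetary prizes, with $a<b$. The set $\Delta([a,b])$ of \df{lotteries},
or Borel probability measures on $[a,b]$, carries the weak* topology. It
is compact and metrizable \citep[Chapter~15]{AB2006}, and hence so is
the set $X=\Delta([a,b])^S$ of \df{acts}, with the product topology. We
identify a lottery with the act that yields it in every state, and write
$\delta_x$ for the lottery that pays $x$ for sure.

A \df{preference} is a complete and transitive relation $\succeq$ on $X$
that is closed in $X\times X$. Indifference is denoted by $\sim$. A
function $V:X\to\R$ \df{represents} $\succeq$ if $f\succeq g$ is
equivalent to $V(f)\geq V(g)$. An act $f$ \df{dominates} $g$ if
$\int\varphi\diff f(s)\geq\int\varphi\diff g(s)$ for every state $s$ and
every continuous, weakly increasing $\varphi:[a,b]\to\R$. A preference is
\df{weakly monotone} if $f\succeq g$ whenever $f$ dominates $g$.

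\subsection{Convergence of preferences and utilities}
Given preferences $\succeq^k$, let $\Ls(\succeq^k)$ consist of the pairs
$(f,g)$ each of whose neighborhoods meets $\succeq^k$ for infinitely many
$k$. Let $\Li(\succeq^k)$ consist of those each of whose neighborhoods
meets $\succeq^k$ for all large $k$. We write $\succeq^k\to\succeq$, and
speak of \df{closed convergence}, when both sets equal $\succeq$. Note
that if $f^k\succeq^k g^k$ and $(f^k,g^k)\to(f,g)$ along a subsequence,
then $(f,g)\in\Ls(\succeq^k)$.

Functions carry the compact-open topology. All our domains are compact,
so this is the topology of the supremum norm $\norm{\cdot}$.

\subsection{Standard preferences over acts}\label{sec:AA}
A preference $\succeq$ is \df{standard}, with \df{standard
representation} $(V,u)$, if it is weakly monotone and
\begin{itemize}
\item $V:X\to\R$ is continuous and represents $\succeq$;
\item $u:[a,b]\to\R$ is continuous and weakly increasing, with $u(a)=0$
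and $u(b)=1$;
\item $V(p)=\int u\diff p$ for every lottery $p$.
\end{itemize}
The representation is \df{aggregative}, with \df{aggregator}
$H:[0,1]^S\to\R$, if for every act $f$
\[
V(f)=H\Big(\big(\textstyle\int u\diff f(s)\big)_{s\in S}\Big).
\]

\begin{theorem}[CEL, Theorem 2]\label{thm:main}
Let $\succeq$ and $\succeq^1,\succeq^2,\ldots$ be standard preferences,
with standard representations $(V,u)$ and $(V^k,u^k)$. Suppose that
$\succeq^k\to\succeq$. Then:
\begin{enumerate}
\item $V^k\to V$ and $u^k\to u$, uniformly.
\item If the representations are aggregative, with aggregators $H$ and
$H^k$, then $H^k\to H$ uniformly.
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec:pfmain}, shows in addition that the errors
in the index and in the aggregator never exceed the error in $V$.

\subsection{The exact condition, and an error bound}
The set $\Li(\succeq^k)$ plays no role in the proof. What remains of the
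hypothesis cannot be weakened.

\begin{proposition}\label{prop:iff}
Let $\succeq$ and $\succeq^k$ be standard preferences, with standard
representations $(V,u)$ and $(V^k,u^k)$. Then $\norm{V^k-V}\to0$ if and
only if $\Ls(\succeq^k)\subseteq{\succeq}$.
\end{proposition}

This condition is strictly weaker than closed convergence.

\begin{example}
Let $S=\{1,2\}$, $[a,b]=[0,1]$, and $u^k(x)=u(x)=x$. The aggregators
\[
H(z)=\operatorname{median}\{z_1,z_2,\tfrac12\},\qquad
H^k(z)=(1-\tfrac1k)H(z)+\tfrac1k z_1
\]
define standard preferences with $\norm{V^k-V}\leq 1/k$. Consider the
open set of acts whose mean payoff is below $\frac12$ in state $1$ and
above $\frac12$ in state $2$. These acts are all indifferent under
$\succeq$, while every $\succeq^k$ ranks them by their mean in state $1$.
So a nonempty open set of pairs lies in $\succeq$ and misses every
$\succeq^k$, and $\succeq^k$ does not converge to $\succeq$.
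\end{example}

For a quantitative statement, let $d$ be any metric that induces the
topology of $X$. Give $X\times X$ the metric equal to the larger of the
two coordinate distances, and write
\[
\omega_V(r)=\sup\{|V(f)-V(g)|: d(f,g)\leq r\}.
\]

\begin{proposition}\label{prop:bound}
Let $\succeq$ and $\succeq'$ be standard preferences, with standard
representations $(V,u)$ and $(V',u')$. If $r$ is the Hausdorff distance
between them as subsets of $X\times X$, then
$\norm{V'-V}\leq 2\,\omega_V(r)$.
\end{proposition}

The bound involves the modulus of continuity of $V$ alone, and not that
of the estimate $V'$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
For $t\in[0,1]$, define the bet $\ell_t=(1-t)\delta_a+t\delta_b$, which
depends continuously on $t$. Every standard representation $(V,u)$
satisfies
\begin{equation}\label{eq:bet}
V(\ell_t)=\int u\diff\ell_t=t.
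\end{equation}
Every act dominates $\ell_0$ and is dominated by $\ell_1$, so weak
monotonicity gives $0\leq V\leq1$. The same facts hold for each
$(V^k,u^k)$.

Suppose that $\norm{V^k-V}$ does not tend to $0$. Then there are $\ep>0$
and, along a subsequence, acts $f^k$ such that $t^k=V^k(f^k)\in[0,1]$
satisfies
\[
|t^k-V(f^k)|\geq\ep.
\]
By compactness of $X\times[0,1]$, we may take the subsequence so that
$(f^k,t^k)\to(f,t)$. As $V$ is continuous, $|t-V(f)|\geq\ep$. On the other
hand, $f^k\sim^k\ell_{t^k}$ by \eqref{eq:bet}. So both $(f,\ell_t)$ and
$(\ell_t,f)$ belong to $\Ls(\succeq^k)\subseteq{\succeq}$. Hence
$V(f)=V(\ell_t)=t$, a contradiction. Thus $\norm{V^k-V}\to0$.

Finally, for $x\in[a,b]$ and, in the aggregative case, $z\in[0,1]^S$, the
definitions and \eqref{eq:bet} give
\[
u(x)=V(\delta_x),\qquad H(z)=V\big((\ell_{z_s})_{s\in S}\big).
\]
The same identities hold for $u^k$, $H^k$ and $V^k$, with the same acts
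on the right. So $\norm{u^k-u}$ and $\norm{H^k-H}$ are at most
$\norm{V^k-V}$, and tend to $0$. \qed

\subsection{Proof of Proposition~\ref{prop:iff}}
Sufficiency was just proved, since the argument used only
$\Ls(\succeq^k)\subseteq{\succeq}$. For necessity, let
$(f,g)\in\Ls(\succeq^k)$. Along a subsequence there are
$(f^k,g^k)\to(f,g)$ with $V^k(f^k)\geq V^k(g^k)$, and hence
\[
V(f^k)\geq V(g^k)-2\norm{V^k-V}.
\]
Taking limits, $V(f)\geq V(g)$, so $f\succeq g$. \qed

\subsection{Proof of Proposition~\ref{prop:bound}}
Fix an act $f$ and let $t=V'(f)$, so that $f\sim'\ell_t$ by
\eqref{eq:bet}. The pair $(f,\ell_t)$ belongs to $\succeq'$, and the set
$\succeq$ is compact. So there are acts $g\succeq h$ with $d(f,g)\leq r$
and $d(\ell_t,h)\leq r$. Then
\[
t=V(\ell_t)\leq V(h)+\omega_V(r)\leq V(g)+\omega_V(r)
\leq V(f)+2\,\omega_V(r).
\]
Starting instead from the pair $(\ell_t,f)$ gives
$V(f)\leq t+2\,\omega_V(r)$. \qed

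\end{document}
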